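\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BOne}{\mathbf{1}}
\newcommand{\BZero}{\mathbf{0}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\begin{frontmatter}

\title{Minimal projections of Choquet integrals and their total interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Marichal and Mathonet \cite{MarMat08} computed the least squares projector $A_k$ from the Lov\'asz extensions on $[0,1]^n$ onto those of degree at most $k$, and obtained an interaction index $I_M$ from its leading coefficients. We compare both constructions with all their linear competitors on discrete Choquet integrals, for fixed $k\geqslant 2$ and $n\to\infty$. We first find the exact asymptotics of the worst-case uniform error, for $A_k$ and for the best linear projector onto the same space. Both errors grow like $n^{(k-1)/2}$, and their ratio tends to an explicit constant between $\sqrt 2$ and $3/2$. We then show that the largest possible sum of the absolute values of $I_M$ over the coalitions of size $k$ is also of order $n^{(k-1)/2}$. No index induced by a linear projector has a smaller order, and the Banzhaf and Shapley indices have larger ones. The bound on $I_M$ follows from an inequality that holds for every function that is Lipschitz for the supremum norm.
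\end{abstract}

\begin{keyword}
Lov\'asz extension \sep discrete Choquet integral \sep least squares approximation \sep minimal projection \sep interaction index.
\end{keyword}
\end{frontmatter}

\section{Introduction and problem setting}

In multicriteria decision making, the weights of the coalitions of a set of criteria $N:=\{1,\ldots,n\}$ are described by a {\em capacity}, which we regard as a nondecreasing function $f:\{0,1\}^n\to\R$ with $f(\BZero)=0$ and $f(\BOne)=1$. A pseudo-Boolean function $f:\{0,1\}^n\to\R$ and its {\em Lov\'asz extension}\/ $\hat f:[0,1]^n\to\R$ can be written with the same coefficients (see \cite{GraMarRou00}):
$$
f(\bx)=\sum_{S\subseteq N}a(S)\prod_{i\in S}x_i,\qquad \hat f(\bx)=\sum_{S\subseteq N}a(S)\,\min_{i\in S}x_i,
$$
where the empty minimum equals $1$. When $f$ is a capacity, $\hat f$ is its discrete {\em Choquet integral}\/ and takes its values in $[0,1]$.

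Since $2^n$ coefficients are too many in practice, one often replaces $\hat f$ by an element of the space $V_k$ of Lov\'asz extensions of degree at most $k$ \cite{Gra97}. Hammer and Holzman \cite{HamHol92} did so by least squares on the vertices of the cube. The leading coefficients of their approximation form the Banzhaf interaction index \cite{GraMarRou00}. Marichal and Mathonet \cite{MarMat08} used least squares on the whole cube. They computed the orthogonal projector $A_k:V_n\to V_k$ for the inner product of $L^2([0,1]^n)$, and defined $I_M(f,S)$ as the coefficient of $\min_{i\in S}x_i$ in $A_{|S|}\hat f$. Other least squares criteria lead to other values and indices; see for instance \cite{FaiGra16,TsaYehRav23}.

Both approximations are {\em projectors}\/ onto $V_k$, that is, linear maps $Q:V_n\to V_k$ that leave $V_k$ pointwise fixed. By its definition, $A_k$ cannot be improved in the mean square. But a decision maker evaluates individual alternatives, and so needs to know how large the error can be at a single point. We therefore set
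$$
\Lambda(Q):=\max_{f\ \mathrm{capacity}}\|Q\hat f\|_\infty,\qquad \lambda_k(n):=\inf_Q\Lambda(Q),
$$
where the infimum is over all projectors onto $V_k$. The worst-case uniform error $\max_f\|\hat f-Q\hat f\|_\infty$ differs from $\Lambda(Q)$ by at most $1$. The Shapley value, which turns each Choquet integral into a weighted mean, shows that $\lambda_1(n)=1$.

In this paper we solve this extremal problem asymptotically for every fixed $k\geqslant 2$. Let $Z$ be a standard normal variable, let $H_d$ be the monic Hermite polynomial of degree $d$ for its law, and put
$$
\kappa_k:=\frac{\EE|H_{k-1}(Z)|}{k!},\qquad \omega_k:=\int_0^{\pi/2}\sin^k\theta\,d\theta .
$$
We prove (see Section 2) that, as $n\to\infty$,
\begin{equation}\label{eq:main}
\lambda_k(n)\sim\frac{\kappa_k}{2\,\omega_k}\,n^{(k-1)/2},\qquad \Lambda(A_k)\sim\frac{\kappa_k}{2\,\omega_{2k+1}}\,n^{(k-1)/2}.
\end{equation}
Thus no choice of projectors keeps the approximations of Choquet integrals bounded. The projector $A_k$ can be improved, but asymptotically only by the factor $\omega_k/\omega_{2k+1}$, which lies between $\sqrt2$ and $3/2$.

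We then ask the same question about the index (see Section 3). We show that the maximum of $\sum_{|S|=k}|I_M(f,S)|$ over all capacities is of order $n^{(k-1)/2}$, and that this is the least possible order for the leading coefficients of a projector. Here we do not determine the best constant. For the Banzhaf and Shapley indices the order is at least $n^{k/2}$ and $n^{k-1}$, respectively.

The closest earlier result that we know is due to Defant, Galicer, Mansilla, Masty{\l}o, and Muro \cite[Theorems 3.1 and 4.1]{DefGalManMasMur23}. It concerns all functions with $|f|\leqslant1$ instead of capacities. In that problem the Hammer--Holzman projector is minimal, and its norm is asymptotic to $n^{k/2}\,\EE|H_k(Z)|/k!$. Minimality follows from Rudin's averaging argument \cite{Rud62}, because only one projector commutes with the reflections $x_i\mapsto 1-x_i$. Like these authors, we use averaging and the convergence of elementary symmetric polynomials to Hermite polynomials. However, reflections do not preserve capacities, and averaging over permutations leaves many candidates. The answer is also different: on capacities the Hammer--Holzman projector misses the optimal order by a factor $\sqrt n$ (see Example~\ref{ex:classical}).

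We use the following notation. As in \cite{MarMat08}, the cardinalities of $R,S,T$ are written $r,s,t$. We put $\bx^S:=\prod_{i\in S}x_i$, write $\partial_S$ for the mixed derivative in the variables indexed by $S$, and denote the set of capacities by $\CC_n$. The function $\hat f$ agrees with $f$ at the vertices and is affine on each simplex of the standard triangulation, so the bijection $f\mapsto\hat f$ preserves the uniform norm as well as the degree. We may therefore regard $V_k$ as a space of pseudo-Boolean functions and let projectors act on $f$. Derivatives of $f$ always refer to its multilinear expression. Implied constants never depend on $n$, on the capacity, or on the point considered.

\section{Minimal projections of Choquet integrals}

In this section we first embed $A_k$ in a family of projectors and estimate $\Lambda$ on this family (see Proposition~\ref{prop:upper}). Then we construct two capacities that give a matching lower bound for all projectors (see Proposition~\ref{prop:lower}).

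For $S\subseteq N$ and a continuous function $w:[0,1]\to\R$, put
$$
D_Sf(p):=(\partial_Sf)(p,\ldots,p),\qquad I_w(f,S):=\int_0^1w(p)\,D_Sf(p)\,dp.
$$
We need two formulas from \cite[\S\S 2--3]{MarMat08}. The first one is
$$
I_M(f,S)=I_{w_s}(f,S),\qquad w_s(p):=\frac{p^s(1-p)^s}{B(s+1,s+1)},
$$
where $B$ is the beta function. The second one states that, for $s=k\geqslant1$,
\begin{equation}\label{eq:uS}
u_S:=\bx^S-A_{k-1}(\bx^S)=\binom{2k}{k}^{-1}\sum_{T\subseteq S}(-1)^{k-t}\binom{k+t}{k}\,\bx^T.
\end{equation}

\begin{defn}
Let $\WW_k$ be the set of products of $p^k(1-p)^k$ by a function in $C^\infty([0,1])$. For $k\geqslant 1$ and $w\in\WW_k$, we put
$$
M_k(w):=\sup_{0<p<1}\frac{|w(p)|}{(p(1-p))^{(k-1)/2}}.
$$
If in addition $\int_0^1w=1$, we define
$$
Q_wf:=A_{k-1}f+\sum_{|S|=k}I_w(f,S)\,u_S.
$$
\end{defn}

If $f\in V_k$, then $I_w(f,S)=a(S)$ for $s=k$, and $f-A_{k-1}f=\sum_{|S|=k}a(S)\,u_S$. Hence $Q_w$ is a projector onto $V_k$. Applying the last identity to $A_kf$, for an arbitrary $f$, we see that $Q_{w_k}=A_k$.

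The values of $Q_wf$ will be expressed through the signed sums
$$
\Sigma_j(w;f,\eps):=\sum_{|R|=j}\eps^R\,I_w(f,R)\qquad(\eps\in\{-1,1\}^n),
$$
which the next lemma estimates.

\begin{lem}\label{lemma:signed}
Fix $j\geqslant1$ and $w\in\WW_j$. As $n\to\infty$, we have
$$
\max_{f\in\CC_n}\,\max_{\eps}|\Sigma_j(w;f,\eps)|\leqslant\big(\kappa_j\,M_j(w)+o(1)\big)\,n^{(j-1)/2}.
$$
Equality holds if the supremum that defines $M_j(w)$ is attained at $p=1/2$.
\end{lem}

\begin{pf*}{Proof.}
See Appendix A.\qed
\end{pf*}

\begin{prop}\label{prop:upper}
Fix $k\geqslant2$ and $w\in\WW_k$ with $\int_0^1w=1$. Then
$$
\Lambda(Q_w)\leqslant\big(2^{-k}\kappa_k\,M_k(w)+o(1)\big)\,n^{(k-1)/2},
$$
with equality when $w=w_k$.
\end{prop}

\begin{pf*}{Proof.}
We allow $k=1$ for the moment. By (\ref{eq:uS}), there are numbers $c_0,\ldots,c_k$ depending only on $k$, with $c_k=2^{-k}$, such that $u_S(\bx)=\sum_{R\subseteq S}c_r\,\eps^R$, where $\eps:=2\bx-\BOne$. For $r=j\leqslant k$, the chain rule gives
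$$
\sum_{S\supseteq R,\;s=k}D_Sf=\frac{1}{(k-j)!}\,(D_Rf)^{(k-j)}.
$$
We multiply by $w$ and integrate by parts $k-j$ times. There are no boundary terms, since $w$ vanishes to order $k$ at $0$ and $1$. Thus, at each vertex $\bx$,
$$
Q_wf(\bx)=A_{k-1}f(\bx)+\sum_{j=0}^k\frac{(-1)^{k-j}c_j}{(k-j)!}\,\Sigma_j(w^{(k-j)};f,\eps).
$$
Let $f\in\CC_n$. The term $j=0$ is bounded because $0\leqslant D_\varnothing f\leqslant 1$. Lemma~\ref{lemma:signed} applies to the other terms because $w^{(k-j)}\in\WW_j$. Taking $w=w_k$ and starting from $\Lambda(A_0)\leqslant1$, we obtain by induction that $\Lambda(A_k)=O(n^{(k-1)/2})$ for all $k\geqslant1$. For $k\geqslant2$ it follows that
\begin{equation}\label{eq:top}
Q_wf(\bx)=2^{-k}\,\Sigma_k(w;f,\eps)+O(n^{(k-2)/2}).
\end{equation}
We conclude by Lemma~\ref{lemma:signed}, noting that $M_k(w_k)$ is attained at $1/2$.\qed
\end{pf*}

We now turn to arbitrary projectors. For a permutation $\sigma$ of $N$, let $P_\sigma$ be the operator that permutes the variables accordingly. It preserves $\CC_n$, $V_k$, and the uniform norm. Hence, if $Q$ is a projector onto $V_k$, so is
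\begin{equation}\label{eq:average}
\bar Q:=\frac1{n!}\sum_\sigma P_\sigma^{-1}QP_\sigma,
\end{equation}
and $\Lambda(\bar Q)\leqslant\Lambda(Q)$. Moreover, $\bar Q$ is {\em symmetric}, that is, it commutes with every $P_\sigma$.

For the rest of the paper we put $m:=\lfloor n/2\rfloor$ and, for $\bx\in\{0,1\}^n$,
$$
\ell:=\sum_{i=1}^{2m}x_i,\qquad y_i:=x_i-x_{m+i}\quad(1\leqslant i\leqslant m),\qquad Y:=\sum_{i=1}^my_i.
$$
We denote by $\bx^*$ the characteristic vector of $\{1,\ldots,m\}$.

\begin{lem}\label{lemma:kill}
Let $Q$ be a symmetric projector onto $V_k$ and let $R\subseteq\{1,\ldots,m\}$ satisfy $r>k$. Then $Q(h(\ell)\,\by^R)=0$ for every function $h$.
\end{lem}

\begin{pf*}{Proof.}
The function $h(\ell)\,\by^R$ changes sign when $x_i$ and $x_{m+i}$ are exchanged, for each $i\in R$. So does its image under $Q$. A set $S$ with $s\leqslant k$ is disjoint from one of these $r$ pairs, and hence the coefficient of $\bx^S$ in the image equals its own opposite.\qed
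\end{pf*}

All symmetric projectors therefore agree on the span of $V_k$ and of the functions in Lemma~\ref{lemma:kill}. We look in this span for a function that has small increments and a large component in $V_k$.

Fix $\eta>0$ and a real function $\phi$ whose Fourier transform is smooth and compactly supported, and which satisfies
\begin{equation}\label{eq:phi}
|\phi'|\leqslant1,\qquad\phi(-z)=(-1)^k\phi(z).
\end{equation}
Put $\mu_r:=\EE\,\phi^{(r)}(Z)$ and
\begin{equation}\label{eq:psi}
\rho(\ell):=\Big(\frac{\ell(2m-\ell)}{2m}+2m\eta\Big)^{1/2},\qquad
\psi:=\sum_{R\subseteq\{1,\ldots,m\}}\mu_r\,\rho(\ell)^{k-r}\,\by^R.
\end{equation}
Let $\bar\psi$ be the average of $\psi$ over all permutations of $x_{m+1},\ldots,x_{2m}$.

\begin{lem}\label{lemma:increments}
There is a constant $C=C(k,\eta,\phi)$ such that, if $\bx'$ is obtained from the vertex $\bx$ by raising one of its first $2m$ coordinates from $0$ to $1$, then
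$$
|\bar\psi(\bx')-\bar\psi(\bx)|\leqslant\rho(\ell(\bx))^{k-1}+C\,n^{k/2-1}.
$$
\end{lem}

\begin{pf*}{Proof.}
See Appendix B.\qed
\end{pf*}

\begin{prop}\label{prop:lower}
For every $k\geqslant2$, we have
$$
\liminf_{n\to\infty}\frac{\lambda_k(n)}{n^{(k-1)/2}}\geqslant\frac{2^{-k}\kappa_k}{B(\frac{k+1}2,\frac{k+1}2)}.
$$
\end{prop}

\begin{pf*}{Proof.}
Define
$$
G(\ell):=\sum_{t=0}^{\ell-1}\big(\rho(t)^{k-1}+Cn^{k/2-1}\big),\qquad
f_\pm:=\frac{G(\ell)\pm\big(\bar\psi-\bar\psi(\BZero)\big)}{G(2m)}.
$$
By Lemma~\ref{lemma:increments}, $f_+$ and $f_-$ are nondecreasing. Since $\bar\psi(\BOne)=\bar\psi(\BZero)=\mu_0\,\rho(0)^k$, they are capacities.

By (\ref{eq:average}), it suffices to consider a symmetric projector $Q$. If $k-r$ is odd, then $\phi^{(r)}$ is odd and $\mu_r=0$. As $\rho^2$ is a quadratic polynomial in $\bx$, the terms of $\psi$ with $r\leqslant k$ all belong to $V_k$, and $Q$ leaves them fixed. By Lemma~\ref{lemma:kill}, $Q$ annihilates the other terms. The permutations that define $\bar\psi$ commute with $Q$ and fix $\bx^*$, so that
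$$
Q\bar\psi(\bx^*)=Q\psi(\bx^*)=\sum_{r=0}^k\mu_r\,\rho(m)^{k-r}\binom mr=\frac{\mu_k\,n^k}{2^k\,k!}+O(n^{k-1/2}).
$$
Now
$$
\Lambda(Q)\geqslant\frac{Qf_+(\bx^*)-Qf_-(\bx^*)}2=\frac{Q\bar\psi(\bx^*)-\bar\psi(\BZero)}{G(2m)},
$$
and the right-hand side does not depend on $Q$. We have $\bar\psi(\BZero)=O(n^{k/2})$, and $n^{-(k+1)/2}G(2m)$ is a Riemann sum up to $o(1)$. Therefore
$$
\liminf_{n\to\infty}\frac{\lambda_k(n)}{n^{(k-1)/2}}\geqslant\frac{\mu_k}{2^k\,k!}\,\Big(\int_0^1\big(p(1-p)+\eta\big)^{(k-1)/2}dp\Big)^{-1}.
$$
As $\eta\to0$, the integral tends to $B(\frac{k+1}2,\frac{k+1}2)$.

It remains to make $\mu_k=\EE[\phi'(Z)H_{k-1}(Z)]$ arbitrarily close to $\EE|H_{k-1}(Z)|$. Take a compactly supported $1$-Lipschitz function $\phi_0$, of the parity required in (\ref{eq:phi}), that equals $\int_0^z\sgn H_{k-1}(t)\,dt$ on a long interval centered at $0$. Let $\phi$ be its convolution with an even probability density whose Fourier transform is smooth and compactly supported. Then $\phi$ satisfies our assumptions, and $\phi'\to\phi_0'$ in $L^1$ when the density is rescaled so as to concentrate at $0$. Letting the interval grow completes the proof.\qed
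\end{pf*}

We can now state the main result of this section.

\begin{thm}\label{thm:main}
For every fixed $k\geqslant2$, the asymptotic formulas (\ref{eq:main}) hold. In particular,
$$
\lim_{n\to\infty}\frac{\Lambda(A_k)}{\lambda_k(n)}=\frac{\omega_k}{\omega_{2k+1}}\in\Big(\sqrt2,\,\frac32\Big).
$$
\end{thm}

\begin{pf*}{Proof.}
The substitution $p=\sin^2(\theta/2)$ gives $B(\frac{j+1}2,\frac{j+1}2)=2^{1-j}\omega_j$. Hence
$$
M_k(w_k)=\frac{2^{-k-1}}{B(k+1,k+1)}=\frac{2^{k-1}}{\omega_{2k+1}},
$$
and Proposition~\ref{prop:upper} yields the formula for $\Lambda(A_k)$.

Next, let $w$ be the probability density proportional to $\zeta(p)\,(p(1-p))^{(k-1)/2}$, where $\zeta$ is a smooth cutoff with values in $[0,1]$ and compact support in $(0,1)$. Then $w\in\WW_k$ and, as $\zeta$ increases to $1$, $M_k(w)$ tends to $1/B(\frac{k+1}2,\frac{k+1}2)=2^{k-1}/\omega_k$. Thus Propositions~\ref{prop:upper} and~\ref{prop:lower} give the formula for $\lambda_k(n)$.

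Finally, put $\alpha_k:=\omega_k/\omega_{2k+1}$. From $\omega_{j+2}=\frac{j+1}{j+2}\,\omega_j$ we get
$$
\alpha_1=\frac32,\qquad\alpha_2=\frac{15\pi}{32}<\frac32,\qquad\frac{\alpha_{k+2}}{\alpha_k}=\frac{(2k+3)(2k+5)}{(2k+4)^2}<1.
$$
Since $\omega_j\sim\sqrt{\pi/(2j)}$, we also have $\alpha_k\to\sqrt2$, and the stated bounds follow.\qed
\end{pf*}

\begin{exmp}
For $k=2$, the capacity built in Appendix A has a simple form. If $n=2m$ with $m$ odd, its Choquet integral is the larger of two medians,
$$
\hat f(\bx)=\max\big\{\mathrm{med}(x_1,\ldots,x_m),\,\mathrm{med}(x_{m+1},\ldots,x_{2m})\big\}.
$$
We have $\hat f(\bx^*)=1$, whereas (\ref{eq:top}) and Appendix A give
$$
(A_2\hat f)(\bx^*)\sim\Lambda(A_2)\sim\frac{15}{16\sqrt{2\pi}}\,\sqrt n\approx0.374\,\sqrt n.
$$
The best that a projector can guarantee is $\lambda_2(n)\sim\sqrt{2n/\pi^3}\approx0.254\,\sqrt n$.
\end{exmp}

\section{The total interaction of a capacity}

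An interaction index describes a capacity by one number for each coalition. We now ask how large these numbers can be in total.

\begin{defn}
An interaction index $I$ is {\em normalized}\/ if $I(f,S)$ is linear in $f$ and equals $a(S)$ whenever $f$ has degree at most $s$. Its {\em maximal total interaction}\/ of order $k$ is
$$
\Theta_k(I):=\max_{f\in\CC_n}\sum_{|S|=k}|I(f,S)|.
$$
\end{defn}

The leading coefficients of any family of projectors form a normalized index. The cardinal-probabilistic indices of \cite{FujKojMar06}, which include $I_M$ and the Banzhaf and Shapley indices, are also normalized.

We begin with the lower bound. It uses a Riesz product with imaginary coefficients, a classical device in the theory of lacunary series \cite{SalZyg47}. The function $\psi$ in (\ref{eq:psi}) is a superposition of such products (see Appendix B).

\begin{prop}\label{prop:indexlower}
If $2\leqslant k\leqslant m$, then every normalized index $I$ satisfies
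$$
\Theta_k(I)\geqslant\frac{2^{k-1}}{m\,e^{k/2}}\binom mk\Big(\frac km\Big)^{(k-1)/2}.
$$
\end{prop}

\begin{pf*}{Proof.}
The map $Qf:=\sum_{s<k}a(S)\,\bx^S+\sum_{s=k}I(f,S)\,\bx^S$ is a projector onto $V_k$. By the triangle inequality, for every capacity $f$, the absolute values of the coefficients of degree $k$ in $\bar Qf$ add up to at most $\Theta_k(I)$. Put $\theta:=\sqrt{k/m}$ and
$$
f:=\frac1{2m}\bigg(\ell+\frac1{\theta\,e^{k/2}}\,\mathrm{Re}\Big[\ii^{-k}\Big(\prod_{j=1}^m(1+\ii\theta y_j)-1\Big)\Big]\bigg).
$$
The product equals $1$ at $\BZero$ and at $\BOne$. When one coordinate is raised, it changes by at most $\theta(1+\theta^2)^{(m-1)/2}\leqslant\theta e^{k/2}$. Hence $f$ is a capacity. By Lemma~\ref{lemma:kill}, the part of degree $k$ of $\bar Qf$ is
$$
\frac{\theta^{k-1}}{2m\,e^{k/2}}\sum_{|R|=k}\by^R,
$$
and the last sum consists of $2^k\binom mk$ distinct monomials with coefficients $\pm1$.\qed
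\end{pf*}

Lemma~\ref{lemma:signed} does not give the matching upper bound for $I_M$, because it only handles signs of the form $\eps^S$. For arbitrary signs we use only one property of Choquet integrals: they are $1$-Lipschitz for the supremum norm, since their gradients are nonnegative with sum $1$. In this section the word Lipschitz always refers to that norm. A $1$-Lipschitz function $F$ satisfies $\sum_i|\partial_iF|\leqslant1$ almost everywhere.

We first work with a standard Gaussian vector $\bg$ in $\R^n$. Applying the usual level-$d$ inequality (see \cite[Chap.~9]{ODo14}) to each $\partial_iF$ would give Proposition~\ref{prop:gauss} below with $n\log n$ in place of $n$. To remove the logarithm, we truncate at a constant level and treat the few exceptional coordinates by induction. The next lemma provides the truncation.

\begin{lem}\label{lemma:trunc}
For $d\geqslant1$ and $\delta>0$ there is a constant $K=K(d,\delta)$ with the following property. For every $n$ and every homogeneous multilinear polynomial $h$ of degree $d$ on $\R^n$, there is a Borel set $\Omega\subseteq\R^n$ such that $\PP(\bg\notin\Omega)\leqslant\delta$ and
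$$
\EE\Big[1_\Omega\Big(\frac{\bx+\bg}{\sqrt2}\Big)\,\Big|h\Big(\frac{\bx-\bg}{\sqrt2}\Big)\Big|\Big]\leqslant K\,\big(\EE\,h(\bg)^2\big)^{1/2}\qquad\mbox{for all }\bx\in\R^n.
$$
\end{lem}

\begin{pf*}{Proof.}
See Appendix C.\qed
\end{pf*}

\begin{prop}\label{prop:gauss}
For each $k\geqslant2$ there is a constant $C_k$ such that every $1$-Lipschitz function $F:\R^n\to\R$ satisfies
$$
\sum_{|S|=k}\big|\EE[F(\bg)\,\bg^S]\big|\leqslant C_k\,n^{(k-1)/2}.
$$
\end{prop}

\begin{pf*}{Proof.}
Put $d:=k-1$. For sets $J_1,\ldots,J_k\subseteq N$, consider the sum
\begin{equation}\label{eq:box}
\sum\big|\EE[F(\bg)\,g_{i_1}\cdots g_{i_k}]\big|=\sum\big|\EE[\partial_{i_1}F(\bg)\,g_{i_2}\cdots g_{i_k}]\big|
\end{equation}
over the tuples of distinct indices in $J_1\times\cdots\times J_k$. The equality is Gaussian integration by parts. Let $\Gamma(n_1,\ldots,n_k)$ be the supremum of (\ref{eq:box}) over all dimensions $n$, all $1$-Lipschitz $F$, and all sets with $|J_j|\leqslant n_j$. Each term is at most $1$, so $\Gamma$ is finite. It is symmetric, and it is nondecreasing and subadditive in each variable.

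Let $L\geqslant2$ and $b\geqslant 1$ be integers, and let $K:=K(d,1/L)$. We claim that
\begin{equation}\label{eq:recursion}
\Gamma(Lb,n_2,\ldots,n_k)\leqslant2^{d/2}\Big(K\sqrt{d!\,n_2\cdots n_k}+2\,\Gamma(b,n_2,\ldots,n_k)\Big).
\end{equation}
Fix $F$ and the sets $J_j$. Replacing the absolute values by signs, we write (\ref{eq:box}) as $\sum_{i\in J_1}\EE[\partial_iF(\bg)\,h_i(\bg)]$, where $h_i$ is a signed sum of at most $n_2\cdots n_k$ multilinear monomials of degree $d$. No monomial occurs more than $d!$ times, so $\EE\,h_i(\bg)^2\leqslant d!\,n_2\cdots n_k$. Let $\Omega_i$ be the set that Lemma~\ref{lemma:trunc} associates with $h_i$ and $\delta=1/L$.

Let $\bg'$ be an independent copy of $\bg$. Then $\bz:=(\bg-\bg')/\sqrt2$ and $\bz':=(\bg+\bg')/\sqrt2$ are independent standard Gaussian vectors, and $\EE[h_i(\bz)\mid\bg]=2^{-d/2}h_i(\bg)$. Hence (\ref{eq:box}) equals $2^{d/2}$ times
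$$
\sum_{i\in J_1}\EE\big[\partial_iF(\bg)\,h_i(\bz)\,1_{\Omega_i}(\bz')\big]+\EE\sum_{i\in J(\bz')}\partial_iF(\bg)\,h_i(\bz),
$$
where $J(\bz'):=\{i\in J_1\mid\bz'\notin\Omega_i\}$.

In the first term we condition on $\bg$. By Lemma~\ref{lemma:trunc} and $\sum_i|\partial_iF|\leqslant1$, this term is at most $K\sqrt{d!\,n_2\cdots n_k}$. In the second term we condition on $\bz'$. The function $\bz\mapsto\sqrt2\,F((\bz+\bz')/\sqrt2)$ is $1$-Lipschitz and its $i$th derivative is $\partial_iF(\bg)$. So the conditional expectation is at most
$$
\Gamma(|J(\bz')|,n_2,\ldots,n_k)\leqslant\Big(1+\frac{|J(\bz')|}b\Big)\,\Gamma(b,n_2,\ldots,n_k).
$$
Since $\EE|J(\bz')|\leqslant|J_1|/L\leqslant b$, the claim (\ref{eq:recursion}) follows.

Put $\gamma(b):=\Gamma(b,\ldots,b)$. Applying (\ref{eq:recursion}) to the $k$ variables in turn, we obtain
$$
\gamma(Lb)\leqslant C\,b^{d/2}+2^{k(k+1)/2}\,\gamma(b),
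$$
where $C$ depends only on $k$ and $L$. Choose $L$ so that $L^{d/2}\geqslant2^{1+k(k+1)/2}$. Then the numbers $t_j:=\gamma(L^j)/L^{jd/2}$ satisfy $t_{j+1}\leqslant C+t_j/2$, and hence are bounded. As $\gamma$ is nondecreasing, we get $\gamma(n)=O(n^{d/2})$.\qed
\end{pf*}

We now return to the cube. The integrals in the next statement are, up to the factor $6^k$, the values of the interaction index that Marichal and Mathonet \cite{MarMat11} later defined for arbitrary square integrable functions.

\begin{prop}\label{prop:cube}
For $k\geqslant2$, every $1$-Lipschitz function $F:[0,1]^n\to\R$ satisfies
$$
\sum_{|S|=k}\Big|\int_{[0,1]^n}F(\bx)\prod_{i\in S}(2x_i-1)\,d\bx\Big|\leqslant(\pi/2)^{k/2}\,C_k\,n^{(k-1)/2}.
$$
\end{prop}

\begin{pf*}{Proof.}
Let $\Phi$ be the standard normal distribution function. The function
$$
\tilde F(\bx):=F\big(\Phi(x_1/\sqrt2),\ldots,\Phi(x_n/\sqrt2)\big)
$$
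is bounded and $1$-Lipschitz on $\R^n$. Its smoothing $F^*(\bx):=\EE\,\tilde F(\bx+\bg)$ has bounded derivatives, and $\partial_SF^*(\bx)=\EE[\tilde F(\bx+\bg)\,\bg^S]$. By Proposition~\ref{prop:gauss}, we have $\sum_{|S|=k}|\partial_SF^*(\bx)|\leqslant C_k\,n^{(k-1)/2}$ for every $\bx$.

Let $\bz$ be an independent copy of $\bg$. The variables $U_i:=\Phi((z_i+g_i)/\sqrt2)$ are independent and uniform on $[0,1]$. Given $\bz+\bg$, the $z_i$ are independent normal variables with means $(z_i+g_i)/2$ and variance $1/2$, so that $\sgn z_i$ has conditional mean $2U_i-1$. Therefore
$$
\int_{[0,1]^n}F(\bx)\prod_{i\in S}(2x_i-1)\,d\bx=\EE\Big[F^*(\bz)\prod_{i\in S}\sgn z_i\Big]
=\EE\Big[\partial_SF^*(\bz)\prod_{i\in S}\frac{\Phi(-|z_i|)}{\Phi'(z_i)}\Big].
$$
The last step is an integration by parts, based on $\frac d{dz}\Phi(-|z|)=-\Phi'(z)\sgn z$. Each ratio in the last product lies between $0$ and $\sqrt{\pi/2}$, which proves the result.\qed
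\end{pf*}

\begin{thm}\label{thm:index}
For every $k\geqslant2$ there are positive constants $c$ and $C$, depending only on $k$, such that for all $n\geqslant2k$ and all normalized indices $I$,
$$
\Theta_k(I)\geqslant c\,n^{(k-1)/2}\qquad\mbox{and}\qquad\Theta_k(I_M)\leqslant C\,n^{(k-1)/2}.
$$
\end{thm}

\begin{pf*}{Proof.}
The first inequality follows from Proposition~\ref{prop:indexlower} and $\binom mk\geqslant(m/k)^k$. The second one follows from Proposition~\ref{prop:cube} and the identity
$$
\int_{[0,1]^n}\hat f(\bx)\prod_{i\in S}(2x_i-1)\,d\bx=B(s+1,s+1)\,I_M(f,S),
$$
which is established in \cite[Lemma 21 and Remark 5]{MarMat11}.\qed
\end{pf*}

We end by showing that the two classical indices do not have this optimal order.

\begin{exmp}\label{ex:classical}
The Shapley interaction index is $\sum_{T\supseteq S}a(T)/(t-s+1)$. For the Choquet integral $\min_{i\in N}x_i$, its total interaction of order $k$ is $\binom nk/(n-k+1)$, which is of order $n^{k-1}$.

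The Banzhaf interaction index is $I_{\mathrm B}(f,S)=D_Sf(1/2)$. Choose $k$ disjoint blocks in $N$ of the same odd size $b\sim n/k$, and let $f$ be the product of their majority functions. For each of the $b^k$ sets $S$ of size $k$ that meet every block, we have
$$
I_{\mathrm B}(f,S)=\bigg(2^{1-b}\binom{b-1}{(b-1)/2}\bigg)^k\sim\Big(\frac2{\pi b}\Big)^{k/2}.
$$
The sum of these values is of order $n^{k/2}$.

The same capacity gives a lower bound for the Hammer--Holzman approximation, which is $\sum_{s\leqslant k}I_{\mathrm B}(f,S)\prod_{i\in S}(x_i-\frac12)$. Give the value $(1+\eps_j)/2$ to all variables of the $j$th block, multiply by $\eps_1\cdots\eps_k$, and average over the signs $\eps_j$. The result is $2^{-k}$ times the sum above. Hence the uniform norm of this approximation is of order at least $n^{k/2}$.
\end{exmp}

\section*{Appendix A: Proof of Lemma \ref{lemma:signed}}

Put $d:=j-1$. The signs $\eps_i$ split $N$ into two blocks, one of which may be empty. The sum $\Sigma_j$ is linear in $f$ and is unchanged when the variables of $f$ are permuted within the blocks. Averaging $f$ over these permutations and then writing $f=\int_0^1 1_{\{f>t\}}\,dt$, we see that it suffices to consider capacities with values in $\{0,1\}$ that are symmetric within each block.

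We first express $\Sigma_j$ through random arrival times, as in Owen's treatment of the Shapley value \cite{Owe72}. Let $U_1,\ldots,U_n$ be independent and uniform on $[0,1]$, and put
$$
X_i(p):=1_{\{U_i\leqslant p\}},\qquad\xi_i(p):=\eps_i\,(X_i(p)-p),\qquad W_n(p):=n^{-1/2}\sum_i\xi_i(p).
$$
Let $\tau$ be the least $p$ with $f(\bX(p))=1$, and let $\iota$ be the almost surely unique index with $U_\iota=\tau$. Let $e_d^{(i)}(p)$ be the elementary symmetric polynomial of degree $d$ in $\xi_1(p),\ldots,\xi_n(p)$, with $\xi_i(p)$ omitted.

Every multilinear polynomial $h$ satisfies
$$
\EE\Big[h(\bX(p))\prod_{i\in T}(X_i(p)-p)\Big]=(p(1-p))^t\,D_Th(p).
$$
Taking $h=\partial_if$ and $T=R\setminus\{i\}$, and summing over $R$ and $i\in R$, we obtain
$$
j\,(p(1-p))^d\sum_{|R|=j}\eps^R\,D_Rf(p)=\sum_i\eps_i\,\EE\big[\partial_if(\bX(p))\,e_d^{(i)}(p)\big].
$$
The quantity in brackets does not involve $U_i$. Moreover, for almost every $p$, $\partial_if(\bX(p))$ is the indicator of the event that $\iota=i$ when $U_i$ is given the value $p$. Integrating in $p$ thus gives
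$$
j\,\Sigma_j(w;f,\eps)=\EE\big[\eps_\iota\,\tilde w(\tau)\,e_d^{(\iota)}(\tau)\big],
$$
where $\tilde w(p):=w(p)/(p(1-p))^d$ is continuous on $[0,1]$.

We now use three standard facts on empirical distribution functions: the Glivenko--Cantelli theorem, the Dvoretzky--Kiefer--Wolfowitz inequality, and Donsker's theorem (see \cite[Chap.~19]{Vaa98}). By the second one, applied to each block, every moment of $\sup_p|W_n(p)|$ is bounded uniformly in $n$ and $\eps$.

Let $\pi_r$ be the sum of the $r$th powers of the numbers $n^{-1/2}\xi_i(\tau)$, $i\neq\iota$. Then $\pi_1=W_n(\tau)+O(n^{-1/2})$, and $\pi_r=O(n^{-1/2})$ for $r\geqslant3$. Since
$$
\xi_i(p)^2=p(1-p)+(1-2p)(X_i(p)-p),
$$
the difference $\pi_2-\tau(1-\tau)$ tends to $0$ in every $L^q$ with $q<\infty$, uniformly in $f$ and $\eps$. By Newton's identities, $n^{-d/2}e_d^{(\iota)}(\tau)$ is the coefficient of $z^d$ in $\exp(\pi_1z-\pi_2z^2/2+\pi_3z^3/3-\cdots)$. On the other hand, the coefficient of $z^d$ in $\exp(xz-vz^2/2)$ is $H_d(x;v)/d!$, where $H_d(x;v):=v^{d/2}H_d(x/\sqrt v)$ is a polynomial in $x$ and $v$. Therefore, uniformly in $f$ and $\eps$,
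\begin{equation}\label{eq:hermite}
j!\,n^{-d/2}\,\Sigma_j(w;f,\eps)=\EE\big[\eps_\iota\,\tilde w(\tau)\,H_d\big(W_n(\tau);\tau(1-\tau)\big)\big]+o(1).
\end{equation}

Next we show that $\tau$ and $W_n$ are asymptotically independent. Consider any sequence of pairs $(f,\eps)$ as above, with $n\to\infty$. Passing to a subsequence, we may assume that the proportions of the blocks converge, and that the size of each block either is constant or tends to infinity. In the latter case we call the block large. The function
$$
\tau=\min_{\bx\in\{0,1\}^n:\,f(\bx)=1}\ \max_{i:\,x_i=1}U_i
$$
of $U_1,\ldots,U_n$ is $1$-Lipschitz for the supremum norm and symmetric within each block. Let $\tau^*$ be its value when the variables of each large block, of size $b$ say, are replaced by $1/b,2/b,\ldots,1$. Sorting the variables of these blocks and applying the Glivenko--Cantelli theorem, we see that $\tau-\tau^*\to0$ in probability.

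Let $W_n^*$ be the contribution of the large blocks to $W_n$. It is independent of $\tau^*$ and differs from $W_n$ by $O(n^{-1/2})$. By Donsker's theorem it converges in law to a standard Brownian bridge. Along a further subsequence, $\tau^*$ converges in law to some $\tau_\infty$. Since the bridge has continuous paths, we obtain the convergence in law
\begin{equation}\label{eq:joint}
\big(\tau,W_n(\tau)\big)\longrightarrow\big(\tau_\infty,\sqrt{\tau_\infty(1-\tau_\infty)}\,Z\big),
\end{equation}
with $Z$ independent of $\tau_\infty$. The moment bounds give uniform integrability. Hence the upper limit of the absolute value of (\ref{eq:hermite}) is at most
$$
\EE\big[|\tilde w(\tau_\infty)|\,(\tau_\infty(1-\tau_\infty))^{d/2}\big]\;\EE|H_d(Z)|\leqslant M_j(w)\,\EE|H_d(Z)|.
$$
This proves the inequality of the lemma.

For the equality, take $\eps:=2\bx^*-\BOne$ and
$$
f:=1_{\{\ell+\chi(Y)\geqslant m\}},\qquad\chi(y):=\int_0^y\sgn H_d\big(2t/\sqrt{2m}\big)\,dt.
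$$
As $\chi$ is $1$-Lipschitz and $\chi(0)=0$, $f$ is a capacity. A variable on which $f$ does not depend has no effect on $\Sigma_j$, so we may assume that $n=2m$. At the point $\bX(p)$ we then have $Y=\sqrt n\,W_n(p)$, and $(\ell+\chi(Y))/n\to p$ in probability, uniformly in $p$. Hence $\tau\to1/2$ in probability and, by (\ref{eq:joint}), $2W_n(\tau)\to Z$ in law.

In particular, with probability tending to $1$, the value of $Y$ at time $\tau$ is at distance more than $1$ from the points where $\chi$ changes slope. In that case the jump of $\ell+\chi(Y)$ at time $\tau$ equals $1+\eps_\iota\sgn H_d(2W_n(\tau))$. This jump must be positive, so that $\eps_\iota=\sgn H_d(2W_n(\tau))$. Therefore (\ref{eq:hermite}) tends to $2^{-d}\,\tilde w(1/2)\,\EE|H_d(Z)|$. Under the assumption of the lemma we have $2^{-d}|\tilde w(1/2)|=M_j(w)$, as required.\qed

\section*{Appendix B: Proof of Lemma \ref{lemma:increments}}

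Only the first $2m$ variables are involved, so we may assume that $n=2m$. Implied constants depend on $k$, $\eta$, and $\phi$. Write $\phi(z)=\int e^{\ii tz}\beta(t)\,dt$, where $\beta$ is smooth and compactly supported. Then $\mu_r=\int(\ii t)^re^{-t^2/2}\beta(t)\,dt$, and hence
$$
\psi=\rho^k\int\prod_{j=1}^m\Big(1+\frac{\ii t\,y_j}\rho\Big)\,e^{-t^2/2}\beta(t)\,dt.
$$
Put $q:=\sum_jy_j^2$, $z:=Y/\rho$, and $u:=q/\rho^2$. Since $\eta n\leqslant\rho^2\leqslant(\eta+1/4)\,n$, we have $z=O(\sqrt n)$ and $0\leqslant u\leqslant1/\eta$. As $y_j\in\{-1,0,1\}$, the product above equals
$$
\Big(1+\frac{t^2}{\rho^2}\Big)^{q/2}e^{\ii Y\arctan(t/\rho)}=e^{\ii tz+ut^2/2}\Big(1+\frac{z\,(\ii t)^3}{3\rho^2}+O(1/n)\Big),
$$
uniformly for $t$ in the support of $\beta$. Define
$$
\Psi(z,u):=\int e^{\ii tz-(1-u)t^2/2}\,\beta(t)\,dt.
$$
This function and each of its derivatives decrease faster than any power of $1/|z|$, uniformly for $0\leqslant u\leqslant1/\eta$. In particular $z\,\partial_z^3\Psi$ is bounded, and we obtain
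$$
\psi=\rho^k\,\Psi(Y/\rho,\,q/\rho^2)+O(n^{k/2-1}).
$$

When $\bx$ is replaced by $\bx'$, both $Y$ and $q$ change by $\pm1$. The number $\rho^2$ changes by at most $1$, so that $\rho$ changes by $O(n^{-1/2})$. Regard $\rho^k\,\Psi(Y/\rho,q/\rho^2)$ as a function of the three real variables $Y,q,\rho$. Its derivative in $q$ and its second derivative in $Y$ are $O(\rho^{k-2})$. Its derivative in $\rho$ is
$$
\rho^{k-1}\,(k\Psi-z\,\partial_z\Psi-2u\,\partial_u\Psi)=O(\rho^{k-1}).
$$
It follows that, with $\rho,z,u$ evaluated at $\bx$,
\begin{equation}\label{eq:step}
|\psi(\bx')-\psi(\bx)|\leqslant\rho^{k-1}\,|\partial_z\Psi(z,u)|+O(n^{k/2-1}).
\end{equation}

Now apply the same uniformly random permutation to the last $m$ coordinates of $\bx$ and $\bx'$. This does not change $\ell$, $Y$, $\rho$, or $z$. We have $q=\ell-2\sum_jx_jx_{m+j}$, and the last sum becomes a hypergeometric variable with mean $(\ell^2-Y^2)/(4m)$ and variance at most $m/4$. Thus
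$$
\EE\,q=\rho^2-\eta n+Y^2/n,\qquad\mathrm{Var}(q)\leqslant m.
$$
There are two cases.
\begin{itemize}
\item If $Y^2\leqslant\eta n^2/2$, then $\PP(u>1)=O(1/n)$ by Chebyshev's inequality. The function $\partial_z\Psi$ is bounded, and for $u\leqslant1$ we have
$$
|\partial_z\Psi(z,u)|=\big|\EE\,\phi'(z+\sqrt{1-u}\,Z)\big|\leqslant1.
$$

\item If $Y^2>\eta n^2/2$, then $|z|$ is at least a constant times $\sqrt n$, and $\partial_z\Psi(z,u)=O(1/n)$.
\end{itemize}
In both cases the mean of $|\partial_z\Psi(z,u)|$ is at most $1+O(1/n)$. Averaging (\ref{eq:step}) over the permutation proves the lemma.\qed

\section*{Appendix C: Proof of Lemma \ref{lemma:trunc}}

We control all the derivatives of $h$ at once. Comparing the sizes of successive derivatives is a familiar technique for Gaussian polynomials; see for instance Kelley and Meka \cite{KelMek22}.

We may assume that $\EE\,h(\bg)^2=1$. Below, $C$ denotes constants that depend only on $d$. Let $\nabla^rh$ be the vector $(\partial_Rh)_{|R|=r}$, and let $|\cdot|$ be the Euclidean norm. Then $|\nabla^dh|\equiv1$ and $\EE|\nabla^rh(\bg)|^2=\binom dr$. The function
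$$
\nu(\bx):=\max_{0\leqslant r<d}|\nabla^rh(\bx)|^{1/(d-r)}
$$
is positively homogeneous of degree $1$. Choose $b\geqslant1$ with $2^d/b^2\leqslant\delta$, and let $\Omega:=\{\nu\leqslant b\}$. By Markov's inequality, $\PP(\bg\notin\Omega)\leqslant\delta$.

Fix $\bx$ and put $A:=\max\{\nu(\bx),4b\}$, so that $|\nabla^rh(\bx)|\leqslant A^{d-r}$ for all $r\leqslant d$. By Taylor's formula and the orthonormality of the monomials $\bg^S$, we have
\begin{equation}\label{eq:size}
\EE\,h(\bx-\bg)^2=\sum_{r=0}^d|\nabla^rh(\bx)|^2\leqslant C\,A^{2d}.
\end{equation}
If $A=4b$, this already gives the required bound.

Otherwise, choose $r<d$ with $|\nabla^rh(\bx)|=A^{d-r}$, and let $V:=\nabla^rh(\bx+\bg)-\nabla^rh(\bx)$. The same computation gives
$$
\EE|V|^2=\sum_{s=r+1}^d\binom sr\,|\nabla^sh(\bx)|^2\leqslant C\,A^{2(d-r-1)}.
$$
Gaussian hypercontractivity states that $\|P(\bg)\|_{L^q}\leqslant(q-1)^{d/2}\,\|P(\bg)\|_{L^2}$ for $q\geqslant2$ and every polynomial $P$ of degree at most $d$ (see \cite[Chaps.~9 and 11]{ODo14}). We apply it with $q=2d$ to each component $V_R$ of $V$. By the triangle inequality in $L^d$,
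$$
\big(\EE|V|^{2d}\big)^{1/d}\leqslant\sum_R\|V_R\|_{L^{2d}}^2\leqslant C\,A^{2(d-r-1)}.
$$
If $(\bx+\bg)/\sqrt2\in\Omega$, then $|\nabla^rh(\bx+\bg)|\leqslant(\sqrt2\,b)^{d-r}\leqslant A^{d-r}/2$, and hence $|V|\geqslant A^{d-r}/2$. By Markov's inequality, this event has probability at most $C\,A^{-2d}$. Together with (\ref{eq:size}), the Cauchy--Schwarz inequality now bounds the expectation in the lemma by $C\,A^{-d}A^d=C$.\qed

\end{document}
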